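# Sharp Adaptive Composition for Bayesian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian differential privacy (BDP) measures the leakage caused by a record drawn from the data distribution. At Rényi order $\lambda+1$, the advanced composition theorem of Triastcyn and Faltings averages the record's privacy cost with exponent $\lambda$. We prove that the right exponents for the BDP guarantee are $1$ and $-\lambda/(\lambda+1)$, one for each direction of adjacency. This holds for arbitrary adaptively chosen mechanisms, and neither exponent can be lowered. For DP-SGD we go further. If the second-moment matrices of the clipped gradients have top eigenvalue at most $\kappa$, the moments accountant's Rényi bound $\varepsilon$ for adding a record falls to $\log(1+\kappa(e^{\varepsilon}-1))$. For the Gaussian mechanism we determine the optimal two-sided guarantee as $\delta\to0$. It lies $\log(1/\kappa)$ below the exact DP guarantee.

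## 1. Introduction

Machine learning models can reveal who contributed to their training data. Differential privacy (DP) limits this risk, but charges every record the cost of the worst one. Triastcyn and Faltings (2020) introduced BDP, in which the differing record $x$ is drawn from a distribution $\mu$. Their main result is an advanced composition theorem for the privacy loss $L$ of $T$ iterations:

$$
\mathbb E\big[e^{\lambda L}\big]\le\prod_{t=1}^T\mathbb E_x\big[e^{T\lambda d_t(x)}\big]^{1/T}.\tag{1}
$$

Here $d_t(x)$ is the Rényi divergence of order $\lambda+1$ that $x$ causes at iteration $t$. Their BDP guarantee follows from (1) by Markov's inequality.

This route has two limitations. First, (1) bounds the loss seen by an adversary who is handed $x$, whereas the BDP guarantee averages over $x$. Second, in learning, $d_t(x)$ depends on earlier outputs. We show that (1) can then fail even if its right side is maximised over all training trajectories.

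We address both by making the adversary's knowledge of $x$ a parameter. Our contributions are as follows:

- We prove a composition theorem for arbitrary adaptive mechanisms and arbitrary side information (Theorem 1). With full knowledge of $x$ it recovers the valid form of (1). For the BDP guarantee it lowers the exponent $T\lambda$ to $T$ in one direction and gives a plain average in the other.
- We show that the exponents in Theorem 1 are optimal (Proposition 1).
- For DP-SGD we prove a spectral composition theorem, which gives a gain even when every gradient has maximal norm (Theorem 2), and we give matching lower bounds (Theorem 3).
- We give a distribution-free estimator of the spectral cost (Theorem 4).

The gains concern BDP itself. We claim no gain for the auxiliary notion of *strong* BDP, for which (1) is an equality when $d_t$ is the same fixed function at every iteration.

## 2. Related Work

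Worst-case accounting has progressed from moment bounds (Abadi et al., 2016; Mironov, 2017) to lossless methods (Dong et al., 2022; Zhu et al., 2022). Feldman and Zrnic (2021) and Koskela et al. (2023) allow individual, adaptively chosen costs. Regehr et al. (2026) and Tran et al. (2026) study when lossless accounting survives such adaptivity. Yu et al. (2023) noted the difficulty caused by costs that depend on random intermediate models, and Thudi et al. (2024) proved a per-instance composition theorem for them.

All these results compare two fixed datasets, so none can go below the exact privacy loss of a known record. Our bounds do. We build on the martingale of Feldman and Zrnic.

Less informed adversaries have been studied by Kaissis et al. (2023), among others. Composition is a known obstacle for definitions with a random secret (Bai et al., 2026). Zhu et al. (2026) obtain adaptive composition of mutual information by maintaining the adversary's posterior. Our accountants control higher moments and need no posterior.

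The technically closest work concerns random allocation. For a uniform mixture of Gaussians centred at $n$ orthonormal vectors, Dong et al. (2025, Theorem 3.1) bound the order-$\alpha$ divergence from the centred Gaussian by $\log(1+(e^{\alpha/2\sigma^2}-1)/n)$. Their proof uses the symmetry of this fixed configuration. Corollary 2 extends the formula to every data distribution, to adaptively chosen gradients and to subsampling, assuming only an eigenvalue bound. Our bound in the opposite direction starts from a geometric-mean step similar to one used by Feldman and Shenfeld (2025).

## 3. Motivation

Consider $T$ Gaussian steps with unit-norm gradients and noise variance $\sigma^2=T/2$. In one population, all records have the same gradient. In another, there are $100$ equally likely types of record, with fixed orthogonal gradients.

Every per-record divergence is the same in the two populations. Hence (1), and even an exact per-record accountant, reports an order-2 Rényi divergence of $2$ for both. For the first population this is correct. For the second, the divergence between the two distributions that BDP compares is

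$$\log\big(1+(e^2-1)/100\big)\approx0.06 .$$

One cannot capture this gain by analysing each step as a fresh mixture, because the same record is used throughout. Early outputs hint at its type, and later steps may be chosen to exploit the hint. A composition theorem has to control that feedback.

## 4. Adaptive Composition for BDP

All proofs not given here are in the appendix.

### 4.1 Definition

Fix a dataset $D$, and let $D'=D\cup\{x\}$ with $x\sim\mu$. An algorithm produces a transcript $w=(w_1,\dots,w_T)$. Given the past, $w_t$ has density $p_t$ on $D$ and $p_t^x$ on $D'$. Let $P$ and $P^x$ be the laws of the transcript, and put $\bar P=\mathbb E_xP^x$. We assume standard Borel spaces, jointly measurable and mutually absolutely continuous densities, and finite per-step divergences.

**Definition 1** (Triastcyn and Faltings, 2020, Definition 2). The algorithm is $(\varepsilon,\delta)$-*BDP* if, for every $D$ and every set of outcomes $E$,

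$$\bar P(E)\le e^\varepsilon P(E)+\delta\qquad\text{and}\qquad P(E)\le e^\varepsilon\bar P(E)+\delta .$$

As in the proof of their Proposition 1, the probabilities include the draw of $x$.

For $\lambda>0$, write $\alpha=\lambda+1$ and $\mathcal D_\alpha(Q\|P)=\frac1\lambda\log\mathbb E_P(dQ/dP)^\alpha$. Define

$$d_t^+(x)=\mathcal D_\alpha(p_t^x\|p_t),\qquad d_t^-(x)=\mathcal D_\alpha(p_t\|p_t^x),\qquad A_t^\pm=\sum_{j\le t}d_j^\pm .$$

These quantities may depend on $w_1,\dots,w_{t-1}$.

The adversary's *side information* is a random variable $S$, with $(x,S)$ independent of the algorithm's coins. Let $P^S=\mathbb E[P^x\mid S]$. The two privacy losses are

$$L^+=\log\frac{dP^S}{dP}(w)\ \text{ with } w\sim P^x,\qquad L^-=\log\frac{dP}{dP^S}(w)\ \text{ with } w\sim P .$$

The case $S=x$ gives the loss in (1), whose tails define strong BDP. Constant $S$ corresponds to Definition 1. In that case $\mathbb Ee^{\lambda L^\pm}=e^{\lambda R^\pm_\lambda}$, where

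$$R_\lambda^+=\mathcal D_\alpha(\bar P\|P),\qquad R_\lambda^-=\mathcal D_\alpha(P\|\bar P).$$

By Markov's inequality, the inequalities of Definition 1 hold with

$$\varepsilon=\max_{\pm}\ \inf_{\lambda>0}\Big(R^\pm_\lambda+\frac{\log(1/\delta)}\lambda\Big).\tag{2}$$

Below, $\mathbb E_x$ integrates over the law of $x$ given $S$ *with the transcript held fixed*. It is never a posterior expectation. Put

$$M_\beta(f)=\tfrac1\beta\log\mathbb E_x e^{\beta f(x)},\qquad M_0(f)=\mathbb E_xf(x).$$

This mean is nondecreasing in $\beta$.

### 4.2 Privacy Accounting

**Theorem 1 (Advanced Composition).** *For every adaptive algorithm, all side information and every $\lambda>0$,*

$$\mathbb E\exp\Big(\lambda\big[L^+-M_1(A_T^+)\big]\Big)\le1,\qquad\mathbb E\exp\Big(\lambda\big[L^--M_{-\lambda/(\lambda+1)}(A_T^-)\big]\Big)\le1 .$$

If $S=x$, both means reduce to $A_T^\pm(x)$. When the divergences do not depend on past outputs, we get $\mathbb Ee^{\lambda L^\pm}\le e^{\lambda M_\lambda(A_T^\pm)}$, with this last mean taken over $\mu$. Hölder's inequality then gives (1). For constant $S$ we obtain more.

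**Corollary 1.** *Without side information,*

$$R_\lambda^+\le\sup_wM_1(A_T^+),\qquad R_\lambda^-\le\sup_wM_{-\lambda/(\lambda+1)}(A_T^-).\tag{3}$$

*In particular,*

$$\mathbb Ee^{\lambda L^+}\le\sup_w\prod_{t=1}^T\mathbb E_x\big[e^{Td_t^+}\big]^{\lambda/T},\qquad\mathbb Ee^{\lambda L^-}\le\sup_w\prod_{t=1}^Te^{\lambda\mathbb E_xd_t^-}.\tag{4}$$

*Proof.* Theorem 1 gives (3). Hölder's inequality gives $M_1(A_T^+)\le\sum_tM_T(d_t^+)$, and monotonicity gives $M_{-\lambda/\alpha}(A_T^-)\le\sum_tM_0(d_t^-)$. ∎

The cost of an iteration is $M_{T\lambda}(d_t)$ in (1), and $M_T(d_t^+)$ or $M_0(d_t^-)$ in (4). For $\lambda>1$, the new cost is strictly smaller whenever it is finite and $d_t$ is not constant in $x$. If the costs can be computed from past outputs and $\mu$, a bound on the suprema can be enforced by halting before a budget is exceeded.

**Proposition 1.** *Fix $\lambda>0$. The following hold over two-step algorithms.*

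*(a) For every $\beta<1$, the difference $R^+_\lambda-\sup_wM_\beta(A_2^+)$ is unbounded above.*

*(b) For every $\beta<-\lambda/(\lambda+1)$, the difference $R^-_\lambda-\sup_wM_\beta(A_2^-)$ is unbounded above.*

*(c) With $S=x$, the left side of (1) can be arbitrarily large while its right side is at most $2^{\lambda+3/2}$ on every transcript.*

Thus both exponents in (3) are optimal. By (c), a budget on the costs in (1) does not bound the loss of a known record. By (4), for $\lambda\ge1$, it nevertheless yields BDP.

We now turn to DP-SGD. At iteration $t$, past outputs determine a map $g_t$ from records to the unit ball of $\mathbb R^d$, namely the gradient in units of the clipping threshold. Each record is sampled independently with probability $q\in(0,1]$. The output is the sum of the sampled gradients plus $\mathcal N(0,\sigma^2I)$.

For the analysis, we append to each output the list of sampled records of $D$. This can only increase the divergences, and it gives $d_t^+(x)=\varepsilon_\lambda(|g_t(x)|)$, where

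$$\varepsilon_\lambda(s)=\frac1\lambda\log\mathbb E_{k\sim\mathrm{Bin}(\lambda+1,q)}\,e^{(k^2-k)s^2/2\sigma^2}\qquad(\lambda\in\mathbb N).$$

Write $\varepsilon_*=\varepsilon_\lambda(1)$, so that the moments accountant reports $T\varepsilon_*$. Let $\|\cdot\|$ be the operator norm, and set

$$\Sigma_t=\mathbb E_x\big[g_tg_t^\top\big],\qquad K_t=\mathbb E_x\big[e^{A_{t-1}^+}g_tg_t^\top\big],\qquad v=\frac{q^2}{\sigma^2}e^{(1-q)/\sigma^2}.$$

**Theorem 2 (Spectral Composition).** *For DP-SGD with adaptively chosen gradients and every integer $\lambda\ge1$,*

$$R^+_\lambda\le\sup_w\,\log\Big(1+(e^{\varepsilon_*}-1)\sum_{t=1}^T\|K_t\|\Big),\tag{5}$$

$$R^-_\lambda\le\sup_w\ \frac v2\sum_{t=1}^T\big(\operatorname{tr}\Sigma_t+\lambda\|\Sigma_t\|\big).\tag{6}$$

When all gradient norms are $0$ or $1$, the first bound in (3) is exactly (5) with $\operatorname{tr}K_t$ in place of $\|K_t\|$. Theorem 2 therefore replaces a sum of eigenvalues by the largest one. In general both theorems apply, and one may use the smaller bound.

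**Corollary 2.** *If $\|\Sigma_t\|\le\kappa$ at every iteration of every transcript, then*

$$R^+_\lambda\le\log\big(1+\kappa(e^{T\varepsilon_*}-1)\big),\qquad R_\lambda^-\le\frac{Tv}2(1+\lambda\kappa).\tag{7}$$

*Proof.* We have $\|K_t\|\le\kappa e^{(t-1)\varepsilon_*}$, so the sum in (5) telescopes. Also $\operatorname{tr}\Sigma_t\le1$. ∎

**Theorem 3 (Optimality).**

*(a) Let $1/\kappa$ be an integer. For all $q,\sigma,T$ and integers $\lambda\ge1$, there is an instance with $\|\Sigma_t\|=\kappa$ for which the first bound in (7) exceeds $R_\lambda^+$ by at most $\log2$. The gap is zero for $\lambda=1$ and tends to zero as $T\to\infty$.*

*(b) Fix $q=1$, $T$, $\sigma$ and $\kappa\in(0,1]$, and put $\rho=T/2\sigma^2$. Let $\varepsilon^{\rm opt}_\kappa(\delta)$ be the least $\varepsilon$ for which all instances with $\|\Sigma_t\|\le\kappa$ are $(\varepsilon,\delta)$-BDP. As $\delta\to0$,*

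$$\varepsilon^{\rm opt}_\kappa(\delta)=\rho+2\sqrt{\rho\log(1/\delta)}-\log(1/\kappa)+o(1).$$

*Combining (2) and (7) attains this value.*

### 4.3 Privacy Cost Estimator

The hypothesis of Corollary 2 can be checked from samples. Before iteration $t$, draw $m$ fresh independent records $x_i\sim\mu$, which we treat as public. Put

$$\hat\Sigma_t=\frac1m\sum_{i=1}^mg_t(x_i)g_t(x_i)^\top,\qquad\hat\kappa_t=\Big(\|\hat\Sigma_t\|^{1/2}+\sqrt{\log(1/\gamma)/m}\Big)^2 .$$

**Theorem 4.** *For every $\mu$, dimension and past, $\Pr[\hat\kappa_t<\|\Sigma_t\|]\le\gamma$. Fix $\kappa$ in advance, and halt before the first iteration with $\hat\kappa_t>\kappa$. If $\varepsilon$ is computed from (2) and (7), the resulting algorithm is $(\varepsilon,\delta+T\gamma)$-BDP.*

### 4.4 Discussion

**Relation to DP.** The mechanism is unchanged, so its worst-case DP guarantee still holds. Our adversary may know $D$, $\mu$ and every intermediate output. For an adversary who also knows $S$, Theorem 2 applies to the conditional law of $x$ given $S$. More side information can only increase the moments of the loss, and the gain disappears at $S=x$. In particular, our improved bounds do not apply to membership tests by someone who holds the exact record.

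**Relation to other accountants.** Suppose every gradient has unit norm. The exact per-record divergence $\mathcal D_\alpha(P^x\|P)$ is then $T\varepsilon_*$. For $q=1$, the exact per-record guarantee is the DP value $\varepsilon^{\rm opt}_1(\delta)$. Neither (1) nor any accountant that compares fixed datasets can report less. Corollary 2 goes below the first value for every $\kappa<1$. Theorem 3 shows that it goes below the second by the largest possible amount as $\delta\to0$.

**What remains open.** We do not claim that (6) is optimal at every order. Under the conditions of Theorem 3(b), it is small enough not to affect the final guarantee.

## 5. Evaluation

We evaluate the formulas for unit-norm gradients with $q=1$, $T/\sigma^2=2$ and $\delta=10^{-5}$. Rényi bounds are converted by (2) over integer $\lambda$. These are computed bounds, and we have not measured $\kappa$ on trained models.

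| Method | $\varepsilon$ |
|---|---|
| Moments accountant, or (1) | 7.84 |
| Exact per-record accounting | ≈ 6.6 |
| Corollary 2, $\kappa=10^{-1}$ | 5.64 |
| Corollary 2, $\kappa=10^{-2}$ | 3.79 |
| Corollary 2, $\kappa=10^{-3}$ | 2.65 |

## 6. Conclusion

We have determined the optimal exponents for adaptive composition in BDP. For DP-SGD, diversity in gradient directions gives a further gain that per-record divergences cannot detect. This gain survives adaptivity and subsampling, and it can be certified by estimating one eigenvalue per iteration.

## Appendix A. Proofs

Put $r_t(x)=p_t^x(w_t)/p_t(w_t)$, $Z_t=\prod_{j\le t}r_j$ and $\bar Z_t=\mathbb E_xZ_t$. Let $\mathbb E_{t-1}$ denote expectation under $P$ given the past.

### A.1 Proof of Theorem 1

Condition on $S$, so that $\bar Z_T=dP^S/dP$. By definition, $\mathbb E_{t-1}r_t^\alpha=e^{\lambda d_t^+}$ and $\mathbb E_{t-1}r_t^{-\lambda}=e^{\lambda d_t^-}$. Tonelli's theorem shows that

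$$N_t^+=\mathbb E_x\big[Z_t^\alpha e^{-\lambda A_t^+}\big],\qquad N_t^-=\mathbb E_x\big[Z_t^{-\lambda}e^{-\lambda A_t^-}\big]$$

are $P$-martingales with mean one. They are averages of the martingales of Feldman and Zrnic (2021).

Fix a transcript and apply Hölder's inequality in $x$, with exponents $\alpha$ and $\alpha/\lambda$:

$$\bar Z_T=\mathbb E_x\Big[\big(Z_T^\alpha e^{-\lambda A_T^+}\big)^{1/\alpha}\big(e^{A_T^+}\big)^{\lambda/\alpha}\Big]\le(N_T^+)^{1/\alpha}\big(\mathbb E_xe^{A_T^+}\big)^{\lambda/\alpha}.$$

Hence $\bar Z_T^\alpha e^{-\lambda M_1(A_T^+)}\le N_T^+$. The $P$-expectation of the left side equals the $P^S$-expectation of $e^{\lambda[L^+-M_1(A_T^+)]}$, which is therefore at most one.

With the same exponents,

$$\mathbb E_xe^{-\lambda A_T^-/\alpha}=\mathbb E_x\Big[\big(Z_T^{-\lambda}e^{-\lambda A_T^-}\big)^{1/\alpha}Z_T^{\lambda/\alpha}\Big]\le(N_T^-)^{1/\alpha}\bar Z_T^{\lambda/\alpha}.$$

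Raising to the power $\alpha$ gives $\bar Z_T^{-\lambda}e^{-\lambda M_{-\lambda/\alpha}(A_T^-)}\le N_T^-$. Take the $P$-expectation. Finally, average both bounds over $S$. ∎

### A.2 Proof of Proposition 1

Let $D$ be empty and let $\mu$ be uniform on $\{1,\dots,n\}$, with $n\ge2$. Under $P$, the output $w_1$ is uniform on this set and $w_2$ is an independent standard normal. For certain records, the second step shifts the mean of $w_2$ by $\sqrt{2c/\alpha}$. This shift has divergence $c$ in both directions. Call its likelihood ratio $Y$.

*Parts (a) and (c).* Put $\eta=n^{-\lambda/\alpha}$ and $r_1(x)=1-\eta+\eta n\mathbf 1\{w_1=x\}$. Minkowski's inequality gives $\|r_1(x)\|_{L^\alpha(P)}\le2$, so $\lambda d_1^+\le\alpha\log2$. Shift the second output exactly when $x=w_1$. Then $\bar Z_2\ge\eta Y$, and so

$$R^+_\lambda\ge c-\log n .$$

By monotonicity, it suffices to prove (a) for $0<\beta<1$. Take $c=\beta^{-1}\log n$. Then $M_\beta(A_2^+)\le(\alpha/\lambda+1/\beta)\log2$ on every transcript, while $R_\lambda^+\to\infty$ as $n\to\infty$.

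For (c), take $c=(\log n)/(2\lambda)$. The right side of (1) is at most $2^\alpha\sqrt2$ on every transcript. The left side is

$$\mathbb E_x\mathbb E_PZ_2^\alpha\ge n^{-1}(\eta n)^\alpha e^{\lambda c}=\sqrt n .$$

*Part (b).* Put $\eta=n^{-1/\lambda}$. Let $r_1(x)=\eta$ if $w_1=x$, and $r_1(x)=(n-\eta)/(n-1)$ otherwise. Then $e^{\lambda d_1^-}\le2$. Shift the second output exactly when $x\ne w_1$, so that

$$\bar Z_2=\eta/n+(1-\eta/n)Y .$$

As $c\to\infty$, $Y\to0$ in $P$-probability. Bounded convergence gives $R_\lambda^-\to\log(n/\eta)=(\alpha/\lambda)\log n$. On the other hand, keeping only the term $x=w_1$ gives

$$M_\beta(A_2^-)\le\lambda^{-1}\log2+|\beta|^{-1}\log n .$$

Since $|\beta|^{-1}<\alpha/\lambda$, the difference is unbounded. ∎

### A.3 Proof of Theorem 2

Put $\tau=1/\sigma^2$. With the sampled records of $D$ revealed,

$$r_t(x)=1-q+q\exp\big(\sqrt\tau\langle g_t(x),\xi\rangle-\tau|g_t(x)|^2/2\big),\tag{8}$$

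where $\xi$ is standard normal under $P$ and independent of the past.

For a finite measure $\nu$ and $K=\int gg^\top d\nu$, we will use

$$\Big|\int fg\,d\nu\Big|^2\le\|K\|\int f^2d\nu .\tag{9}$$

This follows by pairing with a unit vector and applying Cauchy–Schwarz.

**Lemma 1.** *For $a\in[0,1]$ and integer $\lambda\ge1$,*

$$\mathbb E_{k\sim\mathrm{Bin}(\alpha,q)}\big(1-a+ae^{k\tau/2}\big)^{(k-1)_+}\le\big(1-a+ae^{\varepsilon_*}\big)^\lambda .$$

*Proof.* For $q=1$ this is an equality, so assume $q<1$. Given $k$, draw $\omega$ uniformly from the vectors in $\{0,1\}^\lambda$ of weight $|\omega|=(k-1)_+$. Put

$$X_l=\exp\big(\tfrac\tau2(|\omega|+1)\omega_l\big),\qquad b_i=\mathbb E[X_1\cdots X_i].$$

By exchangeability, the left side of the lemma equals

$$\mathbb E\prod_{l=1}^\lambda(1-a+aX_l)=\sum_{i=0}^\lambda\binom\lambda ia^i(1-a)^{\lambda-i}b_i .$$

We have $b_0=1$ and $b_\lambda=e^{\lambda\varepsilon_*}$. It suffices to show that $(b_i)$ is log-convex, since then $b_i\le e^{i\varepsilon_*}$.

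We use the FKG inequality (Fortuin et al., 1971): under a positive probability mass function on $\{0,1\}^\lambda$ with supermodular logarithm, increasing functions have nonnegative covariance.

A vector of weight $j$ has probability

$$h(j)=\frac\alpha{j+1}q^{j+1}(1-q)^{\lambda-j}+(1-q)^\alpha\mathbf 1\{j=0\}.$$

The first term is log-convex in $j$, and increasing the initial entry of a sequence preserves log-convexity. Hence $\log h(|\omega|)$ is supermodular. So is $\log(X_1\cdots X_i)$, which is a quadratic polynomial with nonnegative coefficients.

For $0\le i\le\lambda-2$, apply FKG to the law proportional to $h(|\omega|)X_1\cdots X_i$ and the increasing functions $X_{i+1}$ and $X_{i+2}$. Each has mean $b_{i+1}/b_i$ under this law. Therefore $b_{i+2}/b_i\ge(b_{i+1}/b_i)^2$. ∎

The next lemma bounds one step under an arbitrary belief $z\nu$ about the record.

**Lemma 2.** *Let $\nu$ be a finite measure, and let $z\ge0$ satisfy $\int z\,d\nu=1$ and $\int z^\alpha d\nu<\infty$. Let $|g|\le1$, define $r$ by (8), and put $K=\int gg^\top d\nu$ and $a=\|K\|(\int z^\alpha d\nu)^{1/\lambda}$. Then*

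$$\mathbb E\Big(\int zr\,d\nu\Big)^\alpha\le\big(1+a(e^{\varepsilon_*}-1)\big)^\lambda .$$

*Proof.* By Jensen's inequality, the left side is at most $e^{\lambda\varepsilon_*}$. This settles the case $a\ge1$, so assume $a<1$.

Let $W$ be a standard Brownian motion in $\mathbb R^d$, and put

$$Y_s(x)=e^{\langle g(x),W_s\rangle-s|g(x)|^2/2},\qquad\bar Y_s=\int zY_s\,d\nu .$$

Then $d\bar Y_s=\langle\int zY_sg\,d\nu,\,dW_s\rangle$. The integrand has norm at most $\bar Y_s$, and every positive moment of $\bar Y_s$ is bounded on $[0,\tau]$.

Fix an integer $2\le k\le\alpha$ and let $\phi(s)=\mathbb E\bar Y_s^k$. Apply Itô's formula, then (9), then Hölder's inequality in $x$, and then Hölder's inequality in $W$:

$$
\begin{aligned}
\phi'(s)&=\binom k2\mathbb E\Big[\bar Y_s^{k-2}\Big|\int zY_sg\,d\nu\Big|^2\Big]\\
&\le\binom k2\|K\|\,\mathbb E\Big[\bar Y_s^{k-2}\int(zY_s)^2d\nu\Big]\\
&\le\binom k2\|K\|\,\mathbb E\Big[\bar Y_s^{\frac{k(k-2)}{k-1}}\Big(\int(zY_s)^kd\nu\Big)^{\frac1{k-1}}\Big]\\
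&\le\binom k2\|K\|\,\phi(s)^{\frac{k-2}{k-1}}\Big(\int z^k\,\mathbb EY_s^k\,d\nu\Big)^{\frac1{k-1}}.
\end{aligned}
$$

Now $\mathbb EY_s^k\le e^{k(k-1)s/2}$. Moreover, $(\int z^kd\nu)^{1/(k-1)}$ is the $L^{k-1}$ norm of $z$ under the probability measure $z\nu$, so it is at most $(\int z^\alpha d\nu)^{1/\lambda}$. It follows that $(\phi^{1/(k-1)})'\le\frac k2ae^{ks/2}$. Since $\phi(0)=1$,

$$\mathbb E\bar Y_\tau^k\le\big(1-a+ae^{k\tau/2}\big)^{k-1}.$$

For $k=0,1$ the moment equals one. By the binomial theorem,

$$\mathbb E\Big(\int zr\,d\nu\Big)^\alpha=\mathbb E(1-q+q\bar Y_\tau)^\alpha=\mathbb E_{k\sim\mathrm{Bin}(\alpha,q)}\mathbb E\bar Y_\tau^k .$$

Lemma 1 finishes the proof. ∎

*Proof of (5).* Put $c_t=(e^{\varepsilon_*}-1)\|K_t\|$. Given the past, apply Lemma 2 with

$$\nu=e^{A_{t-1}^+}\mu,\qquad z=Z_{t-1}e^{-A_{t-1}^+}/\bar Z_{t-1}.$$

Then $K=K_t$, $\int zr_t\,d\nu=\bar Z_t/\bar Z_{t-1}$ and $\int z^\alpha d\nu=N_{t-1}^+/\bar Z_{t-1}^\alpha$. Hence

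$$\big(\mathbb E_{t-1}\bar Z_t^\alpha\big)^{1/\lambda}\le\bar Z_{t-1}^{\alpha/\lambda}+c_t(N_{t-1}^+)^{1/\lambda}.\tag{10}$$

Let $u_0=\sup_w\sum_tc_t$ and $u_t=u_{t-1}-c_t$. This remaining budget is nonnegative and is determined before step $t$. Define

$$V_t=\Big(\bar Z_t^{\alpha/\lambda}+u_t(N_t^+)^{1/\lambda}\Big)^\lambda .$$

Minkowski's inequality in $L^\lambda$, the martingale property of $N^+$, and (10) give

$$(\mathbb E_{t-1}V_t)^{1/\lambda}\le\big(\mathbb E_{t-1}\bar Z_t^\alpha\big)^{1/\lambda}+u_t(N_{t-1}^+)^{1/\lambda}\le V_{t-1}^{1/\lambda}.$$

Thus $\mathbb E_P\bar Z_T^\alpha\le\mathbb E_PV_T\le V_0=(1+u_0)^\lambda$, which is (5). ∎

*Proof of (6).* We use an inequality going back to Bobkov and Götze (1999). If $F$ is smooth, convex and Lipschitz, and $\xi$ is standard normal, then

$$\log\mathbb Ee^{-\lambda F(\xi)}\le-\lambda\mathbb EF+\tfrac{\lambda^2}2\mathbb E|\nabla F|^2.\tag{11}$$

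To verify it, let $\xi'$ have density proportional to $e^{-\lambda F}$ with respect to the Gaussian law, and let $H$ be its relative entropy. The left side equals $-\lambda\mathbb EF(\xi')-H$. Talagrand's (1996) transportation inequality gives a coupling with $\mathbb E|\xi-\xi'|^2\le2H$. By convexity and Cauchy–Schwarz,

$$\mathbb EF(\xi')\ge\mathbb EF(\xi)-\big(2H\,\mathbb E|\nabla F(\xi)|^2\big)^{1/2}.$$

Maximising the resulting bound over $H\ge0$ proves (11).

By Jensen's inequality, $\log\bar Z_T\ge\sum_tF_t$, where $F_t=\mathbb E_x\log r_t$. Put $\ell(y)=\log(1-q+qe^y)$. This function is convex and $1$-Lipschitz, so (8) shows that (11) applies to $F_t$ given the past.

We have $\ell''=\ell'-(\ell')^2$. The weighted AM–GM inequality gives $\ell'(y)\le qe^{(1-q)y}$. Thus, for $G_s\sim\mathcal N(-s/2,s)$ with $s\le\tau$,

$$\mathbb E\ell'(G_s)^2\le q^2e^{(1-q)(1-2q)s}\le v/\tau,\qquad\frac d{ds}\mathbb E\ell(G_s)=-\tfrac12\mathbb E\ell'(G_s)^2 .$$

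Integrating up to $s=\tau|g_t(x)|^2$ and averaging over $x$ gives $\mathbb E_{t-1}F_t\ge-\frac v2\operatorname{tr}\Sigma_t$. Also $\nabla F_t=\sqrt\tau\,\mathbb E_x[\ell'g_t]$, so (9) gives $\mathbb E_{t-1}|\nabla F_t|^2\le v\|\Sigma_t\|$. By (11),

$$\exp\Big(-\lambda\sum_{j\le t}\Big[F_j+\tfrac v2\big(\operatorname{tr}\Sigma_j+\lambda\|\Sigma_j\|\big)\Big]\Big)$$

is a $P$-supermartingale starting at one. Together with $\bar Z_T^{-\lambda}\le e^{-\lambda\sum_tF_t}$, this proves (6). ∎

### A.4 Proof of Theorem 3

*(a)* Let $D$ be empty, let $\mu$ be uniform on $\{1,\dots,n\}$ with $n=1/\kappa$, and let $g_t(x)$ be the $x$-th basis vector. Then $\|\Sigma_t\|=\kappa$. Under $P$, the variables $Z_T(x)$ are independent, with mean one and $\alpha$-th moment $e^{\lambda T\varepsilon_*}$.

For $\lambda=1$, this gives $\mathbb E_P\bar Z_T^2=1+\kappa(e^{T\varepsilon_*}-1)$, so the bound is attained. In general, $\bar Z_T^\alpha\ge n^{-\alpha}\sum_xZ_T(x)^\alpha$, and hence

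$$e^{R_\lambda^+}\ge\max\{1,\kappa e^{T\varepsilon_*}\}.$$

The ratio of $1+\kappa(e^{T\varepsilon_*}-1)$ to this maximum is at most $2$, and it tends to $1$ as $T\to\infty$.

*(b)* For $q=1$, we have $T\varepsilon_*=\alpha\rho$ and $Tv/2=\rho$. Take $\lambda=\lceil\sqrt{\log(1/\delta)/\rho}\,\rceil$. The first bound in (7) is $\alpha\rho+\log\kappa+o(1)$. The second is $\rho(1+\lambda\kappa)$, which is at most the first for all small $\delta$. Substituting in (2) gives the upper bound.

For the lower bound, let $g_t$ equal a fixed unit vector on a set of mass $\kappa$, and zero elsewhere. Then $\bar P=(1-\kappa)P+\kappa Q$, where $\Lambda=\log(dQ/dP)$ has law $\mathcal N(\rho,2\rho)$ under $Q$.

Fix $\eta>0$ and let $E=\{\Lambda>\varepsilon+\log(1/\kappa)+\eta\}$. Then $e^\varepsilon P(E)\le\kappa e^{-\eta}Q(E)$. So $(\varepsilon,\delta)$-BDP implies

$$\delta\ge\bar P(E)-e^\varepsilon P(E)\ge\kappa(1-e^{-\eta})\,\bar\Phi\Big(\frac{\varepsilon+\log(1/\kappa)+\eta-\rho}{\sqrt{2\rho}}\Big),$$

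where $\bar\Phi$ is the standard normal tail. For every fixed $C>0$, we have $\bar\Phi^{-1}(C\delta)=\sqrt{2\log(1/\delta)}+o(1)$. Therefore

$$\varepsilon\ge\rho+2\sqrt{\rho\log(1/\delta)}-\log(1/\kappa)-\eta+o(1).$$

Since $\eta$ is arbitrary, the claim follows. ∎

### A.5 Proof of Theorem 4

Condition on the past. Let $b=\|\Sigma_t\|$ and let $e$ be a corresponding unit eigenvector. The variables $\langle e,g_t(x_i)\rangle^2$ are independent, lie in $[0,1]$ and have mean $b$. Their average is at most $\|\hat\Sigma_t\|$. For $0<c<b$, the Chernoff bound and the inequality $\log(b/c)\le2(\sqrt{b/c}-1)$ give

$$\Pr\big[\|\hat\Sigma_t\|\le c\big]\le\exp\big(-m[b-c-c\log(b/c)]\big)\le\exp\big(-m(\sqrt b-\sqrt c)^2\big).$$

Take $\sqrt c=\sqrt b-\sqrt{\log(1/\gamma)/m}$. If this quantity is not positive, then $\hat\kappa_t\ge b$ always. This proves the first claim.

Include the samples in the transcript. They have likelihood ratio one, so Appendix A.3 applies with them regarded as part of the past. Consider an ideal algorithm that also halts whenever $\|\Sigma_t\|>\kappa$. Padding it with zero gradients shows that it satisfies Corollary 2.

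Let $\mathcal B$ be the event that the ideal algorithm reaches an iteration with $\hat\kappa_t\le\kappa<\|\Sigma_t\|$. This event is determined by the ideal transcript and has probability at most $T\gamma$ on either dataset. Outside $\mathcal B$, the two algorithms agree. Hence, for every set of outcomes $E$,

$$
\begin{aligned}
\bar P_{\rm real}(E)&\le\bar P_{\rm ideal}(E\setminus\mathcal B)+T\gamma\\
&\le e^\varepsilon P_{\rm ideal}(E\setminus\mathcal B)+\delta+T\gamma\\
&\le e^\varepsilon P_{\rm real}(E)+\delta+T\gamma .
\end{aligned}
$$

The same argument applies with the two datasets exchanged. ∎
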